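\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=17cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PD}{\mathbb{S}^p_{++}}
\newcommand{\wh}{\widehat}
\newcommand{\cb}{\bar c}
\newcommand{\eps}{\varepsilon}
\newcommand{\Let}{\triangleq}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{The Price of Spectral Concentration in\\ Distributionally Robust Covariance-Precision Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

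\begin{document}
\maketitle

\begin{abstract}
The SCOPE estimators of Chen, Nguyen and Xu solve a distributionally robust problem for the covariance and precision matrices, and they pull the sample eigenvalues towards one target. We study how close such estimators can come to optimal nonlinear shrinkage when the ratio of dimension to sample size tends to $c\in(0,1)$. For every fixed convex spectral divergence, the ratio of the two Stein losses is unbounded over population spectra, even if the target and the radius are chosen with knowledge of the truth. Every estimator that contracts all ratios of sample eigenvalues loses a worst-case factor of at least $\kappa(c)=3-O(\sqrt c)$. Conversely, we construct a convex ambiguity set, with nothing to tune, whose robust estimator contracts all these ratios and has at most $3/(1-\sqrt c)$ times the optimal loss for every population spectrum. The price of spectral concentration therefore tends to exactly three as $c\to0$. If the Frobenius loss receives any positive weight, the price is infinite. The upper bound rests on a pointwise inequality for solutions of the Mar\v{c}enko--Pastur equation.
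\end{abstract}

\section{Introduction}

Let $\Sigma_0$ be the covariance matrix of a random vector in $\R^p$, and let $\wh\Sigma$ be the sample covariance matrix of $n$ observations. Portfolio selection, discriminant analysis and anomaly detection need estimates of $\Sigma_0$ and of the precision matrix $\Sigma_0^{-1}$. When $p$ is comparable to $n$, the eigenvalues of $\wh\Sigma$ are too dispersed for these purposes. The standard remedy keeps the eigenvectors and modifies the eigenvalues.

One line of work seeks the best modification. \citet{LP11} identified it in the limit $p/n\to c$, and \citet{LW12,LW21} showed how to estimate it under several losses. This optimal nonlinear shrinkage depends on the whole population spectrum. A second line uses simple rules that reduce the condition number, such as linear shrinkage \citep{LW04} and eigenvalue clipping \citep{Won13}.

Distributionally robust optimization supplies many rules of the second kind. \citet{NKM22} derived one for the precision matrix, \citet{BS19} studied its radius, and \citet{Yue24} obtained a family of rules for the covariance matrix. \citet{CNX25} treat both matrices in one min-max problem. Their estimator, SCOPE, is specified by a convex spectral divergence, a target and a radius. They tune the last two for fixed $p$ and report experiments in which SCOPE is close to optimal nonlinear shrinkage. This raises the question of whether some divergence, or some other ambiguity set, stays close for all population spectra.

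The nearest results that we know concern low-rank signals. \citet{DGJ18} compute asymptotic losses of shrinkage rules when $\Sigma_0-I$ has fixed rank. For denoising a square matrix of fixed rank, the worst-case error of tuned soft thresholding is three times that of the optimal shrinker \citep{GD17}; see also the minimax comparison of \citet{DG14}. The reason is that a shift large enough to remove the noise also biases strong signals, and our lower bounds borrow this mechanism. Those results give no comparison with the optimum at each individual spectrum of a general population, which is what our upper bound provides. Table~\ref{tab} summarizes our findings.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Estimator & Worst-case loss ratio & Result\\ \hline
SCOPE, any fixed generator, any tuning & $\infty$ & Theorem~\ref{thm:div}(i)\\ \hline
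SCOPE, generator depending on $(n,p)$, any tuning & $\ge 3-\frac{10}{3}\sqrt c+O(c)$ & Theorem~\ref{thm:div}(ii)\\ \hline
Any concentrating estimator & $\ge 3-\frac23\sqrt c+O(c)$ & Theorem~\ref{thm:conc}\\ \hline
Mar\v{c}enko--Pastur ambiguity set (concentrating) & $\le 3/(1-\sqrt c)$ & Theorem~\ref{thm:upper}\\ \hline
\end{tabular}
\caption{Stein's loss relative to optimal nonlinear shrinkage.}\label{tab}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove that no fixed convex spectral divergence keeps SCOPE within a constant factor of the optimum. On populations with condition number $\lambda>1+\sqrt c$, the worst-case ratio is at least $(\lambda-1-\log\lambda)/c$.
\item We call an estimator concentrating if it contracts every ratio of sample eigenvalues. All congruence-invariant convex ambiguity sets produce such estimators. Their worst-case ratio is at least an explicit $\kappa(c)\in(2.61,3)$ under Stein's loss, and it is infinite under the combined Stein-Frobenius loss.
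\item We construct an invariant ambiguity set whose ratio is at most $3/(1-\sqrt c)$. Asymptotically, its estimator divides the ordered sample eigenvalues by the Mar\v{c}enko--Pastur quantiles. Thus one fixed vector of multipliers is within a constant factor of the optimum for all population spectra at once.
\end{itemize}

Section~\ref{sec:model} describes the model and the benchmark. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:upper} gives the construction. All proofs are in the appendix.

\medskip
\noindent\textbf{Notations.} We write $\PD$ for the positive definite cone, $\C_+$ for the open upper half-plane, and $\lambda(A)$ for the vector of eigenvalues of $A$. The sample covariance matrix is $\wh\Sigma=\wh V\diag(\wh\lambda)\wh V^\top$, where $\wh\lambda_1\le\dots\le\wh\lambda_p$ and $\wh V$ has columns $\wh v_i$. For $s\in\R^p_{++}$, put $\Sigma(s)\Let\wh V\diag(s)\wh V^\top$. Finally, $\cb\Let1-c$, $u_\pm\Let(1\pm\sqrt c)^2$ and $\ell(x)\Let x-1-\log x$.

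\section{Distributionally Robust Estimation and the Oracle Benchmark}\label{sec:model}

Given a weight $\tau>0$ and an ambiguity set $\mathcal U$ of covariance matrices, the model of \citet{CNX25} is
\begin{equation}\tag{RO}\label{RO}
\min_{\Sigma\in\PD}\ \max_{S\in\mathcal U}\ \Big\{f(\Sigma,S)\Let\log\det\Sigma+\la\Sigma^{-1},S\ra+\frac\tau2\big(\|\Sigma\|_F^2-2\la\Sigma,S\ra\big)\Big\},
\end{equation}
and the precision matrix is estimated by the inverse of the minimizer. SCOPE takes $\mathcal U=\{S:D(S,\wh\Sigma)\le\rho\}$ for a convex spectral divergence $D$. On diagonal matrices, $D$ is a sum of terms $d(a,b)$, and $d$ is called its generator. We use only the following properties.

\begin{assumption}[Generator]\label{ass:gen}
For every $b>0$, the function $d(\cdot,b)$ is convex and continuously differentiable on $\R_{++}$, and $b$ is its unique minimizer. The derivative $\partial_a d(a,b)$ is nonincreasing in $b$.
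\end{assumption}

These follow from Assumptions~2 and~3 of \citet{CNX25}; for the last one, apply their rearrangement property to a transposition. By their Proposition~1 and Theorem~2, the SCOPE estimator $\Sigma^\star(\tau,\rho)$ equals $\Sigma(s)$ with $s_i=\varphi(\tau,\gamma,\wh\lambda_i)$ for some $\gamma\ge0$. Here $\varphi(\tau,\gamma,b)$ is the zero of the strictly decreasing function
\begin{equation}\label{eq:foc}
a\mapsto 1/a-\tau a-\gamma\,\partial_a d(a,b).
\end{equation}
Under Assumption~\ref{ass:gen}, $\varphi(\tau,\gamma,b)$ is nondecreasing in $b$ and lies between $b$ and the target $\tau^{-1/2}$.

\begin{assumption}[Proportional asymptotics]\label{ass:data}
We have $\wh\Sigma=\Sigma_0^{1/2}\wh W\Sigma_0^{1/2}$ with $\wh W=YY^\top/n$. The matrix $Y$ is the $p\times n$ corner of an array of i.i.d.\ real variables with mean zero, variance one and a finite twelfth moment. As $p\to\infty$, $p/n\to c\in(0,1)$. The eigenvalues of the deterministic matrices $\Sigma_0$ stay in a compact subset of $(0,\infty)$, and their empirical distribution converges to a law $H$.
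\end{assumption}

We rely on three known facts. All limits of random quantities are almost sure.
\begin{enumerate}[label=(F\arabic*)]
\item The empirical distribution of $\wh\lambda$ converges to a law $F$ with compact support in $(0,\infty)$ \citep{MP67,Sil95}. For $\zeta\in\C_+$, set
\[
w(\zeta)\Let1+c\int\frac{y\,dF(y)}{\zeta-y},\qquad \omega(\zeta)\Let\frac{\zeta}{w(\zeta)},\qquad G(\omega)\Let\int\frac{dH(x)}{\omega-x}.
\]
Then $\omega(\zeta)\in\C_+$, and the Mar\v{c}enko--Pastur equation reads
\begin{equation}\label{eq:MP}
w=\cb+c\,\omega G(\omega)=1+c\int\frac{x\,dH(x)}{\omega-x}.
\end{equation}
For $\wh W$, the limit is the Mar\v{c}enko--Pastur law $F_\circ$ on $[u_-,u_+]$, and the extreme eigenvalues converge to $u_\pm$ \citep{BY93}.
\item The function $w$ extends continuously to $\C_+\cup\R$, and $F$ has the continuous density $-\im w(y)/(\pi cy)$ on $(0,\infty)$ \citep{SC95}.
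\item Let $\sigma_i\Let\wh v_i^\top\Sigma_0\wh v_i$ and $\delta(y)\Let y/|w(y)|^2$. Then $p^{-1}\sum_i\sigma_i\mathbf 1\{\wh\lambda_i\le y\}\to\int_0^y\delta\,dF$ for every $y>0$ \citep[Theorem~1.4 of the arXiv version]{LP11}.
\end{enumerate}
Write $\delta_i\Let\delta(\wh\lambda_i)$. Since $F$ is continuous and the $\sigma_i$ are positive and bounded, (F3) gives
\begin{equation}\label{eq:partial}
\max_{k\le p}\Big|\frac1p\sum_{i\le k}(\sigma_i-\delta_i)\Big|\to0.
\end{equation}

We evaluate an estimator by the normalized excess Stein-Frobenius loss
\[
L_t(\Sigma)\Let\frac1p\Big(\la\Sigma^{-1},\Sigma_0\ra-\log\det(\Sigma^{-1}\Sigma_0)-p+\frac t2\|\Sigma-\Sigma_0\|_F^2\Big),\qquad t\ge0.
\]
The weight $t$ need not equal $\tau$, and $L_0$ is Stein's loss of the precision matrix estimator $\Sigma^{-1}$. Put $\ell_t(x,s)\Let\ell(x/s)+\frac t2(x-s)^2$ and $\Phi_t(x)\Let\ell_t(x,1)$. As $pL_t$ is the Bregman divergence of $\tr\Phi_t$, we have
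\begin{equation}\label{eq:decomp}
L_t(\Sigma(s))=R_t(H)+\frac1p\sum_i\ell_t(\delta_i,s_i)-\frac1p\sum_i\Phi_t'(s_i)(\sigma_i-\delta_i)+o(1),
\end{equation}
where the $o(1)$ term does not depend on $s$ and
\[
R_t(H)\Let\int\Phi_t\,dH-\int\Phi_t(\delta)\,dF.
\]
Hence $R_t(H)$ is the least limiting loss of any continuous eigenvalue mapping, and the Ledoit--P\'ech\'e mapping $\delta$ attains it. We call an estimator \emph{$K$-competitive} for $L_t$ if $\limsup_pL_t\le KR_t(H)$ for every sequence $\Sigma_0$ allowed by Assumption~\ref{ass:data}.

\section{Lower Bounds}\label{sec:lower}

\subsection{Convex Spectral Divergences}

The infima in the next theorem are taken separately for each sample. They therefore cover every tuning rule, including cross-validation and rules that know $\Sigma_0$.

\begin{theorem}[Limits of convex spectral divergences]\label{thm:div}
Let Assumptions~\ref{ass:gen} and~\ref{ass:data} hold.
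\begin{enumerate}[label=(\roman*)]
\item Suppose that the generator does not depend on $(n,p)$. For every $\lambda>1+\sqrt c$ and $K<\ell(\lambda)/c$, there is a law $H$ on $\{1,\lambda\}$ for which
\[
\liminf_{p\to\infty}\ \inf_{\tau,\rho>0}L_0(\Sigma^\star(\tau,\rho))>KR_0(H).
\]
In particular, SCOPE is not $K$-competitive for $L_0$ for any finite $K$.
\item Suppose that the generator is any deterministic function of $(n,p)$. For every
\[
K<\kappa_-(c)\Let1+\frac{\ell(1/u_+)}{\log(1/\cb)},
\]
there is a two-point law $H$ for which the same inequality holds with $\limsup$ in place of $\liminf$.
\end{enumerate}
\end{theorem}

The examples have a large cluster of equal eigenvalues and a small distant cluster. Their optimal loss is small, so a competitive estimator must nearly collapse the large cluster. With a fixed generator this forces $\gamma$ to be small, and then the distant cluster is also pulled to the target.

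\subsection{Concentrating Estimators}

We call $\Sigma(s)$ \emph{concentrating} if $s_i/\wh\lambda_i$ is nonincreasing in $i$, that is, if $s_j/s_i\le\wh\lambda_j/\wh\lambda_i$ for all $i<j$. The vector $s$ may depend on the data and on $\Sigma_0$ in any way. Linear shrinkage towards a scalar matrix and eigenvalue clipping are examples. Further examples come from \emph{invariant} ambiguity sets
\[
\mathcal U(Z)\Let\{S\in\PD:\lambda(\wh\Sigma^{-1}S)\in Z\},
\]
where $Z\subset\R^p_{++}$ is nonempty, compact, convex and closed under permutations. Kullback-Leibler and symmetrized Stein balls have this form, but $Z$ need not be defined by a sum over coordinates.

\begin{proposition}[Invariant ambiguity sets]\label{prop:inv}
For $\mathcal U=\mathcal U(Z)$, the unique solution of~\eqref{RO} is $\Sigma(s)$ with $s_i=z_i^\star\wh\lambda_i$, where $z^\star$ maximizes
$J(z)\Let\sum_i(\log z_i-\frac\tau2\wh\lambda_i^2z_i^2)$ over $Z$. This estimator is concentrating.
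\end{proposition}

\begin{remark}[SCOPE and concentration]
The five divergences in Table~2 of \citet{CNX25} give concentrating estimators: in each case, setting~\eqref{eq:foc} to zero with $\gamma>0$ expresses $a/b$ as a decreasing function of $a$. Their Proposition~4(iv) asserts concentration for all convex spectral divergences, but this is too strong. For $D(\Sigma,\wh\Sigma)=\tr(\Sigma^4-4\Sigma\wh\Sigma^3+3\wh\Sigma^4)$ and $\gamma>0$, the ratio $\varphi(\tau,\gamma,b)/b$ is below one for $b>\tau^{-1/2}$ and tends to one as $b\to\infty$. Theorem~\ref{thm:div} does not use concentration.
\end{remark}

\begin{theorem}[Limits of spectral concentration]\label{thm:conc}
Let Assumption~\ref{ass:data} hold. Suppose either that $t>0$ and $K<\infty$, or that $t=0$ and
\[
K<\kappa(c)\Let1+\frac{\ell(u_+)}c=2+\frac{2\big(\sqrt c-\log(1+\sqrt c)\big)}{c}.
\]
Then there is a two-point law $H$ for which $\liminf_p\inf_sL_t(\Sigma(s))>KR_t(H)$, where the infimum is over all concentrating estimators.
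\end{theorem}

The constant $\kappa(c)$ decreases from $3$ to $4-2\log2>2.61$ as $c$ runs through $(0,1)$. Among the losses $L_t$, only Stein's loss leaves room for a competitive concentrating estimator. We construct one next.

\section{A Competitive Ambiguity Set}\label{sec:upper}

\subsection{Construction of the Estimator}

Let $u_1<\dots<u_p$ be the quantiles at levels $(i-\frac12)/p$ of the Mar\v{c}enko--Pastur law with ratio $p/n$. Whatever $\Sigma_0$ is, the eigenvalues of $\wh\Sigma^{-1}\Sigma_0$ are those of $\wh W^{-1}$, so they are close to the numbers $1/u_i$. This suggests taking
\[
Z_{\rm MP}\Let\text{the convex hull of all permutations of }(1/u_1,\dots,1/u_p).
\]
By the standard characterization of majorization \citep{MOA11}, $\mathcal U(Z_{\rm MP})$ is the intersection, over all convex functions $\psi$, of the sets
\[
\Big\{S\in\PD:\ \tr\psi(\wh\Sigma^{-1/2}S\wh\Sigma^{-1/2})\le\sum_i\psi(1/u_i)\Big\}.
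\]
It thus imposes all these constraints together, each with the radius that the truth typically needs. The set contains a multiple $(1/\cb+o(1))\wh\Sigma$ of the sample covariance matrix, but not $\wh\Sigma$ itself. One of its extreme points is the \emph{quantile estimator}
\[
\Sigma_{\rm MP}\Let\wh V\diag(\wh\lambda_1/u_1,\dots,\wh\lambda_p/u_p)\wh V^\top.
\]
Multipliers that depend only on rank are classical; \citet{DS85} use different ones to obtain minimax estimators.

\begin{theorem}[Oracle inequality]\label{thm:upper}
Let Assumption~\ref{ass:data} hold, and let $\Sigma^\star$ solve~\eqref{RO} with $\mathcal U=\mathcal U(Z_{\rm MP})$ and $\tau=\wh\lambda_1^{-2}$. Then, for every $H$,
\[
\lim_{p\to\infty}L_0(\Sigma^\star)=\lim_{p\to\infty}L_0(\Sigma_{\rm MP})\le\frac{3}{1-\sqrt c}\,R_0(H).
\]
\end{theorem}

There is no additive remainder, and the factor does not depend on the condition number of $\Sigma_0$. Together with Proposition~\ref{prop:inv} and Theorem~\ref{thm:conc}, this gives the following.

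\begin{corollary}[Price of spectral concentration]\label{cor}
Let $K^\star(c)$ be the infimum of the $K$ for which some concentrating estimator is $K$-competitive for $L_0$. Then
\[
\kappa(c)\le K^\star(c)\le\frac3{1-\sqrt c},\qquad\text{and hence}\qquad\lim_{c\downarrow0}K^\star(c)=3.
\]
The same holds if the infimum is restricted to solutions of~\eqref{RO} with invariant ambiguity sets.
\end{corollary}

For example, $2.93\le K^\star(0.01)\le3.34$ and $2.82\le K^\star(0.1)\le4.39$.

\subsection{Comparison with the Mar\v{c}enko--Pastur Law}\label{sec:compare}

The proof of Theorem~\ref{thm:upper} compares $F$ with $F_\circ$ at equal ranks. Let $y(\alpha)$ and $u(\alpha)$, for $\alpha\in(0,1)$, be their quantile functions. Write
\[
w(y(\alpha))=r(\alpha)e^{-i\theta(\alpha)},\qquad v\Let r\sin\theta,\qquad Q(\alpha)\Let\int_0^\alpha\Big(\frac{\cb}{r(\alpha')^2}-1\Big)d\alpha'.
\]
By (F2) and Lemma~\ref{lem:w}, we have $v=\pi cyF'(y)>0$ and $\theta\in(0,\pi/2)$ for almost every $\alpha$. A subscript $\circ$ marks the same quantities for $\Sigma_0=I$. The optimal loss turns out to depend on $\theta$ alone, and the loss of the quantile estimator on $Q$ alone.

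\begin{proposition}[Loss formulas]\label{prop:loss}
Under Assumption~\ref{ass:data},
\[
R_0(H)=2\int_0^1(\theta\cot\theta-\theta_\circ\cot\theta_\circ)\,d\alpha,\qquad
\lim_{p\to\infty}L_0(\Sigma_{\rm MP})=\frac{\pi c}{\cb}\int_0^1(Q_\circ-Q)\frac{r_\circ}{\sin\theta_\circ}\,d\alpha.
\]
\end{proposition}

The first inequality in the next proposition links the two formulas and is the main step.

\begin{proposition}[Pointwise inequality]\label{prop:key}
Let $\Gamma(x)\Let2x-\sin2x$. For almost every $\alpha$,
\[
\Gamma(\theta)\le\pi c\,Q\le\pi c\,Q_\circ=\Gamma(\theta_\circ).
\]
In particular, $\theta\le\theta_\circ$.
\end{proposition}

For small angles, $\Gamma(x)\approx\frac43x^3$ and $2(1-x\cot x)\approx\frac23x^2$. The derivative of the cubic is $3x$ times that of the quadratic, and this is where the factor three enters. A last comparison shows that the quantile estimator preserves the order of the eigenvalues in the limit. We use it to identify the solution of~\eqref{RO}.

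\begin{proposition}[Order preservation]\label{prop:order}
We have $v\le v_\circ$ almost everywhere, and $y(\alpha)/u(\alpha)$ is nondecreasing.
\end{proposition}

\section{Concluding Remarks}

With a fixed divergence, no tuning brings SCOPE within a constant factor of optimal nonlinear shrinkage. A different ambiguity set in the same min-max problem does so under Stein's loss. As $c\to0$, it achieves the best factor available to any concentrating estimator.

Several questions remain. The bounds in Corollary~\ref{cor} meet only as $c\to0$, and the upper bound diverges as $c\to1$. We do not know whether $K^\star(c)=\kappa(c)$, or whether dimension-dependent generators can approach the bound in Theorem~\ref{thm:div}(ii). Our results are asymptotic and do not cover $p\ge n$.

\appendix
\section*{Appendix}

\section{Side Results}

Logarithms are principal. The Cauchy transform of a measure $\mu$ is $\int(\zeta-y)^{-1}d\mu(y)$. We also use Schur's theorem: the diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalue vector \citep{MOA11}.

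\begin{lemma}[Properties of $w$]\label{lem:w}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item We have $|w-1|\le\sqrt c$ on $\C_+\cup\R$. At every $y$ with $F'(y)>0$, equation~\eqref{eq:MP} holds and
\begin{equation}\label{eq:unit}
c\int\frac{x^2\,dH(x)}{|\omega-x|^2}=1.
\end{equation}
For $\Sigma_0=I$, these points satisfy $|w-1|=\sqrt c$ and $y=|w|^2$.
\item Let $\Lambda$ be holomorphic on the right half-plane and real on $\R_{++}$. The signed measure $\frac{\im\Lambda(w(y))}{\im w(y)}\,dF(y)$ has Cauchy transform $\frac{\Lambda(w(\zeta))-\Lambda(\cb)}{c\zeta}$ and total mass $\frac{\Lambda(1)-\Lambda(\cb)}c$.
\item For $\zeta\in\C_+$,
\begin{equation}\label{eq:pot}
\int\log(\zeta-y)\,dF(y)=\int\log(\omega-x)\,dH(x)+\frac{w-1-\cb\log w}c.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). Taking imaginary parts in $\zeta=\omega w$ and using~\eqref{eq:MP} gives
\[
\im\zeta=\im\omega\,\Big(1-c\int\frac{x^2\,dH(x)}{|\omega-x|^2}\Big).
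\]
The bracket is therefore positive on $\C_+$, and the Cauchy--Schwarz inequality in~\eqref{eq:MP} gives $|w-1|^2\le c$. If $F'(y)>0$, then $\omega(y)=y/w(y)\in\C_+$, so we may let $\zeta\to y$ in both equations. For $\Sigma_0=I$, \eqref{eq:unit} reads $|\omega-1|^2=c$, whence $w=1+c/(\omega-1)=\bar\omega$.

Part (ii). Since $w(0)=\cb$, the proposed transform is holomorphic off the support of $F$. It vanishes at infinity and has continuous, mutually conjugate boundary values from the two half-planes. By Cauchy's formula it is the transform of the density $-\im\Lambda(w(y))/(\pi cy)$. Now use (F2) and $w(\infty)=1$.

Part (iii). The differential of the left side is
\[
\frac{w-\cb}{c}\,\frac{d\zeta}\zeta=\frac{w-\cb}c\Big(\frac{d\omega}\omega+\frac{dw}w\Big)=G(\omega)\,d\omega+\frac{1-\cb/w}c\,dw,
\]
which is that of the right side. The difference of the two sides tends to zero as $\zeta\to i\infty$.
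\end{proof}

Call $s\in\R^p_{++}$ \emph{regular} if $s_i$ is nondecreasing or $s_i/\wh\lambda_i$ is nonincreasing. SCOPE and all concentrating estimators have regular eigenvalue vectors.

\begin{lemma}[Uniform lower bound]\label{lem:unif}
For every $B>0$, uniformly over regular $s$,
\[
L_t(\Sigma(s))\ge R_t(H)+\frac1p\sum_i\min\{\ell_t(\delta_i,s_i),B\}-o(1).
\]
\end{lemma}

\begin{proof}
For large $p$, all $\wh\lambda_i$, $\sigma_i$ and $\delta_i$ lie in a fixed compact subset of $(0,\infty)$. Clip the monotone sequence, $s_i$ or $s_i/\wh\lambda_i$, to $[1/M,M]$, and let $\tilde s$ be the resulting eigenvalue vector. Fix $M$ so large that every changed entry moves towards $\sigma_i$ without passing it and satisfies $\ell_t(\delta_i,\tilde s_i)\ge B$. The loss does not increase, because it equals $p^{-1}\sum_i\ell_t(\sigma_i,s_i)$ plus a term free of $s$.

The sequence $\tilde s_i$ is bounded and monotone, or a product of two such sequences, and it is bounded away from zero. So $\Phi_t'(\tilde s_i)$ has uniformly bounded size and total variation. Summation by parts and~\eqref{eq:partial} show that the second sum in~\eqref{eq:decomp}, evaluated at $\tilde s$, is uniformly $o(1)$.
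\end{proof}

For $\lambda>0$ with $|\lambda-1|>\sqrt c$, let $H_{\lambda,\eps}$ put mass $1-\eps$ at $1$ and mass $\eps$ at $\lambda$. Define
\[
g\Let\frac c{\lambda-1},\qquad y_\lambda\Let\lambda(1+g),\qquad\delta_\lambda\Let\frac\lambda{1+g},\qquad e_t(\lambda)\Let\Phi_t(\lambda)-\Phi_t(\delta_\lambda).
\]
These quantities are familiar from the spiked model \citep{BS06,DGJ18}. The map $\lambda\mapsto y_\lambda$ is increasing from $(0,1-\sqrt c)$ onto $(0,u_-)$ and from $(1+\sqrt c,\infty)$ onto $(u_+,\infty)$. On these intervals its inverse is the function $\omega$ for $\Sigma_0=I$. The number $\delta_\lambda$ lies strictly between $1$ and $\lambda$, so $e_t(\lambda)>0$. From $e_0(\lambda)=\frac{c+g}{1+g}-\log(1+g)$ we obtain
\begin{equation}\label{eq:e0}
e_0(\lambda)\le c\ \text{ for }\lambda>1+\sqrt c,\qquad\lim_{\lambda\to\infty}e_0(\lambda)=c,\qquad\lim_{\lambda\downarrow0}e_0(\lambda)=\log(1/\cb).
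\end{equation}

\begin{lemma}[Two-point populations]\label{lem:test}
Fix such a $\lambda$, a neighborhood $N$ of $y_\lambda$, a positive $m\ne\delta_\lambda$, a number $\eta\in(0,1)$, and finitely many nonempty open intervals in $(u_-,u_+)$. Let $\mathcal S_p$ be the set of regular $s$ with at least one of the following properties:
\begin{enumerate}[label=(\alph*)]
\item for one of the intervals, $|s_i-1|\ge\eta$ whenever $\wh\lambda_i$ lies in it;
\item $m$ lies between $s_i$ and $\delta_\lambda$ whenever $\wh\lambda_i\in N$.
\end{enumerate}
If $K<1+\ell_t(\delta_\lambda,m)/e_t(\lambda)$ and $H=H_{\lambda,\eps}$ with $\eps>0$ small enough, then
\[
\liminf_{p\to\infty}\ \inf_{s\in\mathcal S_p}L_t(\Sigma(s))>KR_t(H).
\]
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $\eps\downarrow0$, after $p\to\infty$.

\textbf{Step 1.} We describe $F$ and $\delta$. Eigenvalue interlacing under a perturbation of rank $O(\eps p)$ shows that $F\to F_\circ$. At points with $F'(y)>0$, \eqref{eq:unit} and~\eqref{eq:MP} read
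\[
\frac{c(1-\eps)}{|\omega-1|^2}+\frac{c\eps\lambda^2}{|\omega-\lambda|^2}=1,\qquad w=1+\frac{c(1-\eps)}{\omega-1}+\frac{c\eps\lambda}{\omega-\lambda}.
\]
By the first equation, the last term of the second has modulus at most $\sqrt{c\eps}$. Recall that $y=\omega w$ and $\delta=|\omega|/|w|$. If $|\omega-\lambda|\le\eps^{1/4}$, then $w=1+g+o(1)$, so $y=y_\lambda+o(1)$ and $\delta=\delta_\lambda+o(1)$. Otherwise $|\omega-1|=\sqrt c+o(1)$ and $w=\bar\omega+o(1)$, so $y$ is within $o(1)$ of $[u_-,u_+]$ and $\delta=1+o(1)$. These estimates are uniform in $y$.

Fix $y_1$ strictly between $[u_-,u_+]$ and $y_\lambda$. For small $\eps$ it is a fixed distance from the support of $F$. Thus $w(y_1)$ is real, and $\omega(y_1)$ converges to its value for $\Sigma_0=I$, which lies strictly between $1$ and $\lambda$. The imaginary part of~\eqref{eq:pot}, as $\zeta\to y_1$, gives $1-F(y_1)=H((\omega(y_1),\infty))$. So the part of the support near $y_\lambda$ has mass exactly $\eps$. Since $\Phi_t\ge0$,
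\begin{equation}\label{eq:Rsmall}
0\le R_t(H)\le\eps\,(e_t(\lambda)+o(1)).
\end{equation}

\textbf{Step 2.} Apply Lemma~\ref{lem:unif} with $B=\ell_t(\delta_\lambda,m)+1$. In case (a), the indices with $|s_i-1|\ge\eta$ and $|\delta_i-1|\le\eta/2$ form a proportion bounded below independently of $\eps$. The limiting loss then exceeds $R_t(H)$ by a positive constant. In case (b), it exceeds $R_t(H)$ by at least $\eps(\ell_t(\delta_\lambda,m)-o(1))$. By~\eqref{eq:Rsmall}, both amounts are larger than $(K-1)R_t(H)$ for small $\eps$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:div}}

Take $u_-<b_1<1-\eta$ and $1+\eta<b_2<u_+$. We apply Lemma~\ref{lem:test} with the intervals $(u_-,b_1)$ and $(b_2,u_+)$. For $\mu\ge1$, let
\[
\mathcal T_\mu\Let\{(\tau,\gamma):\ |\varphi(\tau,\gamma,\mu b_j)/\mu-1|<\eta\ \text{ for }j=1,2\}.
\]
If a SCOPE estimator fails property (a), then monotonicity of $\varphi$ shows that its parameters lie in $\mathcal T_1$. Parameters in $\mathcal T_\mu$ move $\mu b_1$ up and $\mu b_2$ down. The target then lies between the two images, so
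\begin{equation}\label{eq:target}
(1-\eta)\mu<\tau^{-1/2}<(1+\eta)\mu\qquad\text{on }\mathcal T_\mu.
\end{equation}

Part (i). By~\eqref{eq:e0}, $1+\ell(\delta_\lambda)/e_0(\lambda)=\ell(\lambda)/e_0(\lambda)>K$. Choose $m\in(1,\delta_\lambda)$ with $1+\ell(\delta_\lambda/m)/e_0(\lambda)>K$. Keep $b_1,b_2$ fixed and let $\eta$ be small. Let $(\tau,\gamma)\in\mathcal T_1$ and $a=\varphi(\tau,\gamma,b_2)$. By~\eqref{eq:target}, $\tau=1+O(\eta)$, so $\gamma|\partial_ad(a,b_2)|=|1/a-\tau a|=O(\eta)$. Convexity gives $|\partial_ad(a,b_2)|\ge|\partial_ad(\frac{1+b_2}2,b_2)|>0$, and hence $\gamma=O(\eta)$. Therefore
\[
1/m-\tau m-\gamma\,\partial_ad(m,y_\lambda+1)=1/m-m+O(\eta)<0
\]
on all of $\mathcal T_1$ once $\eta$ is small. This means $\varphi(\tau,\gamma,y_\lambda+1)<m$, so property (b) holds with $N=(0,y_\lambda+1)$. The eigenvalue vector of every SCOPE estimator thus lies in $\mathcal S_p$, and Lemma~\ref{lem:test} applies.

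Part (ii). Let $\mu>(1+\eta)/(1-\eta)$. We claim that every generator satisfies at least one of the following:
\begin{enumerate}[label=(\Alph*)]
\item $\varphi(\tau,\gamma,\mu b_2)\le(1+\eta)\mu$ for all $(\tau,\gamma)\in\mathcal T_1$;
\item $\varphi(\tau',\gamma',b_1)\ge1-\eta$ for all $(\tau',\gamma')\in\mathcal T_\mu$.
\end{enumerate}
Suppose that $(\tau,\gamma)$ violates (A) and $(\tau',\gamma')$ violates (B). By~\eqref{eq:target}, $\tau>\tau'$. If $\gamma\le\gamma'$, put $a=\varphi(\tau',\gamma',\mu b_2)<(1+\eta)\mu$. Then $\partial_ad(a,\mu b_2)<0$, and
\[
1/a-\tau a-\gamma\,\partial_ad(a,\mu b_2)\le1/a-\tau'a-\gamma'\partial_ad(a,\mu b_2)=0.
\]
Hence $\varphi(\tau,\gamma,\mu b_2)\le a$, a contradiction. If $\gamma'\le\gamma$, put $a=\varphi(\tau,\gamma,b_1)>1-\eta$. Then $\partial_ad(a,b_1)>0$, and the same comparison gives $\varphi(\tau',\gamma',b_1)\ge a$, again a contradiction. This proves the claim. One of the two alternatives therefore holds for infinitely many $p$.

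Under (A), define $\lambda$ by $y_\lambda=(b_2-\eta)\mu$, and take $N=(0,\mu b_2)$ and $m=(1+\eta)\mu$. As $\mu\to\infty$, we have $\lambda\to\infty$ and $\delta_\lambda/m\to(b_2-\eta)/(1+\eta)$.

Under (B), define $\lambda$ by $y_\lambda=(b_1+\eta)/\mu$, and let the population be $H_{\lambda,\eps}$ dilated by $\mu$. Dividing $\Sigma_0$, $\wh\Sigma$ and the estimator by $\mu$ changes neither $L_0$ nor $R_0$. In these units, failure of (a) places the parameters in $\mathcal T_\mu$. Take $N=(b_1/\mu,\infty)$ and $m=(1-\eta)/\mu$. As $\mu\to\infty$, we have $\lambda\to0$ and $\delta_\lambda/m\to(b_1+\eta)/(\cb^2(1-\eta))$.

Choose $b_1$ near $u_-$, $b_2$ near $u_+$ and $\eta$ small, and then $\mu$ large. The ratio $\delta_\lambda/m$ is then close to $u_+>1$ under (A) and close to $u_-/\cb^2=1/u_+<1$ under (B). In both cases, failure of (a) implies (b). By~\eqref{eq:e0}, the threshold in Lemma~\ref{lem:test} is close to $\kappa(c)$ or $\kappa_-(c)$, respectively. Finally, $\kappa(c)\ge\kappa_-(c)>K$, because $\ell(u_+)\ge\ell(1/u_+)$ and $c\le\log(1/\cb)$. Lemma~\ref{lem:test} gives the assertion along the subsequence. \qed

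\subsection{Proof of Proposition~\ref{prop:inv}}

We use a saddle point argument, as in Theorem~1 of \citet{CNX25}. The function $J$ is strictly concave, so $z^\star$ is unique. Let $\Sigma^\star\in\mathcal U(Z)$ be the corresponding matrix. For $S\in\mathcal U(Z)$, the numbers $z_i=\wh v_i^\top S\wh v_i/\wh\lambda_i$ form the diagonal of $\wh V^\top\wh\Sigma^{-1/2}S\wh\Sigma^{-1/2}\wh V$. Schur's theorem gives $z\in Z$, so
\[
f(\Sigma^\star,S)-f(\Sigma^\star,\Sigma^\star)=\la(\Sigma^\star)^{-1}-\tau\Sigma^\star,S-\Sigma^\star\ra=\la\nabla J(z^\star),z-z^\star\ra\le0.
\]
For $\Sigma\ne\Sigma^\star$, the difference $f(\Sigma,\Sigma^\star)-f(\Sigma^\star,\Sigma^\star)$ is an excess Stein-Frobenius loss and is positive. Hence $\Sigma^\star$ is the unique solution. If $i<j$ and $z_i^\star<z_j^\star$, exchanging these entries would not decrease $J$, which contradicts uniqueness. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}

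Take $1+\eta<b<u_+$ and a large $\lambda$. Apply Lemma~\ref{lem:test} with the single interval $(b,u_+)$, with $N=(u_+,y_\lambda+1)$, and with $m=(1+\eta)(y_\lambda+1)/b$. As $\lambda\to\infty$, we have $\delta_\lambda/m\to b/(1+\eta)>1$.

If a concentrating estimator fails (a), then $s_i/\wh\lambda_i<(1+\eta)/b$ for some $\wh\lambda_i<u_+$. The same bound then holds at all larger eigenvalues. So $s_j\le m<\delta_\lambda$ whenever $\wh\lambda_j\in N$, which is (b).

For $t=0$, the threshold in Lemma~\ref{lem:test} tends to $1+\ell(b/(1+\eta))/c$ as $\lambda\to\infty$. This can be made arbitrarily close to $\kappa(c)$. For $t>0$, we have $\lambda-\delta_\lambda\to c$ and thus $e_t(\lambda)=O(\lambda)$, whereas $\ell_t(\delta_\lambda,m)$ is of order $\lambda^2$. The threshold then tends to infinity. \qed

\subsection{Proof of Proposition~\ref{prop:loss}}

Since $\det\wh\Sigma=\det\Sigma_0\det\wh W$, (F1) gives
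\begin{equation}\label{eq:det}
\int\log y\,dF-\int\log x\,dH=\int_0^1\log u\,d\alpha.
\end{equation}
Also $\int\delta\,dF=\int x\,dH$ by (F3), and $u=r_\circ^2$ by Lemma~\ref{lem:w}(i). Hence
\[
R_0(H)=\int\log\delta\,dF-\int\log x\,dH=2\int_0^1(\log r_\circ-\log r)\,d\alpha.
\]
Lemma~\ref{lem:w}(ii) with $\Lambda(w)=w\log w$ gives $\int_0^1(\log r+\theta\cot\theta)\,d\alpha=-(\cb\log\cb)/c$. This value does not depend on $H$, and the first formula follows. (The step is modeled on the classical identity that expresses the free Fisher information of \citet{Voi93} through the cube of the density.)

Next,
\[
L_0(\Sigma_{\rm MP})=\frac1p\sum_i\Big(\frac{\sigma_iu_i}{\wh\lambda_i}-1+\log\frac{\wh\lambda_i}{u_i}\Big)-\frac1p\log\det\Sigma_0.
\]
The logarithmic terms cancel in the limit by~\eqref{eq:det}. Summation by parts and~\eqref{eq:partial} allow us to replace $\sigma_i$ by $\delta_i$. Moreover, $\wh\lambda_{\lceil\alpha p\rceil}\to y(\alpha)$ and $u_{\lceil\alpha p\rceil}\to u(\alpha)$ boundedly and almost everywhere. The limit is therefore
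\[
\int_0^1\Big(\frac u{r^2}-1\Big)d\alpha=\frac1\cb\int_0^1u\,d(Q-Q_\circ).
\]
Lemma~\ref{lem:w}(ii) with $\Lambda(w)=-\cb/w$ shows that
\begin{equation}\label{eq:tilde}
d\tilde F\Let\frac{\cb\,dF}{|w|^2}\quad\text{is a probability measure with Cauchy transform}\quad\frac{w-\cb}{c\zeta w}.
\end{equation}
So $Q$ and $Q_\circ$ vanish at $0$ and $1$. Integration by parts, with $u'=\pi cu/v_\circ=\pi cr_\circ/\sin\theta_\circ$, gives the second formula. \qed

\subsection{Proof of Proposition~\ref{prop:key}}

\textbf{Step 1.} We show that $Q\le Q_\circ$. The numbers $\sigma_i/\wh\lambda_i$ form the diagonal of $\wh V^\top\wh\Sigma^{-1/2}\Sigma_0\wh\Sigma^{-1/2}\wh V$, whose eigenvalues are those of $\wh W^{-1}$. By Schur's theorem, the sum of the first $\lceil\alpha p\rceil$ of these numbers is at most the sum of the $\lceil\alpha p\rceil$ largest eigenvalues of $\wh W^{-1}$. Passing to the limit as in the previous proof gives $\int_0^\alpha r^{-2}\le\int_0^\alpha u^{-1}$, as required.

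\textbf{Step 2.} We derive a formula for $Q$. For $q\in[0,c]$ and $\omega\in\C_+$, put
\[
w_q(\omega)\Let1+q(\omega G(\omega)-1),\qquad G_q\Let G/w_q.
\]
The function $1/G_q=(1-q)/G+q\omega$ maps $\C_+$ into itself and is asymptotic to $\omega$ at infinity. Hence $G_q$ is the Cauchy transform of a probability measure $H_q$. This is a Boolean convolution power of $H$ \citep{SW97}. Since $1/G_q$ is analytic and negative on $(-\infty,0)$, and analytic and positive to the right of the support of $H$, the measures $H_q$ are supported in a common compact subset of $[0,\infty)$.

By~\eqref{eq:MP}, $w(\zeta)=w_c(\omega(\zeta))$. The computation in Lemma~\ref{lem:w}(iii), started from~\eqref{eq:tilde}, gives
\[
\int\log(\zeta-y)\,d\tilde F(y)=\int\log(\omega-x)\,dH_c(x)+\frac{\log w+\cb/w-\cb}c.
\]
Fix $\alpha$ with $v(\alpha)>0$, and put $y=y(\alpha)$, $\omega=\omega(y)$ and $\Theta(q)\Let\int\arg(\omega-x)\,dH_q(x)$. Note that $\arg\omega=\theta$. Let $\zeta\to y$ in the last display and in~\eqref{eq:pot}, and take imaginary parts:
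\begin{equation}\label{eq:rank}
\pi c\,(1-\alpha)=c\,\Theta(0)+\cb\theta-r\sin\theta,\qquad\pi c\,(1-\tilde F(y))=c\,\Theta(c)-\theta+\frac{\cb}r\sin\theta.
\end{equation}
Let $\Delta\Let c-|w-1|^2=2r\cos\theta-r^2-\cb$, which is nonnegative by Lemma~\ref{lem:w}(i). Since $Q=\tilde F(y)-\alpha$ and $r+\cb/r=2\cos\theta-\Delta/r$, subtraction yields
\begin{equation}\label{eq:Q}
\pi c\,Q=\Gamma(\theta)+\frac\Delta r\sin\theta+c\,\big(\Theta(0)-\Theta(c)-\theta\big).
\end{equation}

\textbf{Step 3.} We bound $\Theta(0)-\Theta(c)$ from below. We have $\omega G_q-1=(1-q)(\omega G-1)/w_q$, and so, on $\C_+$,
\[
\partial_qG_q=-\frac{G_q\,(\omega G_q-1)}{1-q}=-\frac1{1-q}\iint\frac{x'\,dH_q(x)\,dH_q(x')}{(\omega-x)(\omega-x')}.
\]
Integrate along the vertical ray from $\omega$ to infinity and take imaginary parts. The integrand decays quadratically, uniformly in $q$, which justifies exchanging the operations. We obtain
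\[
-\Theta'(q)=\frac1{1-q}\iint x'\,\frac{\arg(\omega-x)-\arg(\omega-x')}{x-x'}\,dH_q(x)\,dH_q(x'),
\]
where the quotient is extended continuously to $x=x'$.

Let $\chi$ be the angle at $\omega$ of the triangle with vertices $x,x',\omega$. The quotient equals $\chi/|x-x'|$. Computing the area in two ways gives $|x-x'|\im\omega=|\omega-x||\omega-x'|\sin\chi$. As $\chi\ge\sin\chi$, the quotient is at least $\im\omega/(|\omega-x||\omega-x'|)$, with equality when $x=x'$. Since $x'\ge0$, the triangle inequality gives
\[
-\Theta'(q)\ge\frac{\im\omega\,|G_q|\,|\omega G_q-1|}{1-q}=\frac{\sin\theta\,|w-\cb|\,|w-1|}{c^2|w_q|^2}.
\]
Here we used $\omega G=(w-\cb)/c$. The point $w_q=1+q(w-1)/c$ runs along the segment from $1$ to $w$, and $\partial_q\arg w_q=-v/(c|w_q|^2)$. Hence $\int_0^c|w_q|^{-2}dq=c\theta/v$, and
\[
c\,(\Theta(0)-\Theta(c))\ge\frac\theta r\,|w-\cb|\,|w-1|.
\]

\textbf{Step 4.} Expanding gives $(\bar w-1)(w-\cb)=c\bar w-\Delta$. Therefore
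\[
|w-\cb|\,|w-1|=|cr-\Delta e^{-i\theta}|\ge cr-\Delta\cos\theta.
\]
Substituting into~\eqref{eq:Q}, we conclude that
\[
\pi c\,Q\ge\Gamma(\theta)+\frac\Delta r(\sin\theta-\theta\cos\theta)\ge\Gamma(\theta).
\]
For $\Sigma_0=I$, the measure $H_q$ is the point mass at $1-q$ and $\Delta=0$. Every inequality in Steps~3 and~4 is then an equality, so $\pi cQ_\circ=\Gamma(\theta_\circ)$. Finally, $\theta\le\theta_\circ$ because $\Gamma$ is strictly increasing. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

\textbf{Step 1.} We bound the rank from below in terms of $w$. For any point $w=X-iv=re^{-i\theta}$ with $v>0$ and $|w-1|\le\sqrt c$, we have $2X-\cb\ge r^2$. Put $\nu\Let r^2/(2X-\cb)$. Then $|w-\nu|^2=\nu(\nu-\cb)$, so we can write
\[
w=\nu-\varrho e^{i\beta},\qquad\varrho\Let\sqrt{\nu(\nu-\cb)},\qquad\beta\in(0,\pi).
\]
It follows that $v=\varrho\sin\beta$, $\nu-X=v\cot\beta$ and $w-\cb=-(\varrho/\nu)e^{i\beta}\bar w$. Define
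\[
T(X,v)\Let(\nu-\cb)\beta-\cb\theta+v.
\]

Now let $w=w(y(\alpha))$ with $v>0$, and put $\beta_x\Let\pi-\arg(\omega-x)$. Since $e^{i\beta_x}\sin\beta_x=-\im\omega/(\omega-x)$,
\[
c\int e^{i\beta_x}\sin\beta_x\,dH(x)=-e^{-i\theta}(w-\cb)\sin\theta=(\nu-\cb)\,e^{i\beta}\sin\beta.
\]
So the measure $c\sin^2\beta_x\,dH(x)$ has mass $(\nu-\cb)\sin^2\beta$, and after normalization it gives $\cot\beta_x$ the mean $\cot\beta$. As a function of $\cot\beta$, the quantity $\beta/\sin^2\beta$ is convex, with second derivative $\Gamma(\beta)$. Jensen's inequality gives $c\int\beta_x\,dH\ge(\nu-\cb)\beta$. By the first equation in~\eqref{eq:rank},
\[
\pi c\,\alpha\ge T(X,v),\qquad\text{with equality for }\Sigma_0=I.
\]

\textbf{Step 2.} At fixed $v$, we have
\[
\partial_X\nu=-\frac{2v\cot\beta}{2X-\cb},\qquad(\nu-\cb)\,\partial_X\beta=\frac v\nu(1-\partial_X\nu)=\frac{v(2\nu-\cb)}{r^2},\qquad\partial_X\theta=-\frac v{r^2}.
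\]
Hence $\partial_XT=2v(1-\beta\cot\beta)/(2X-\cb)>0$ on the half-disc considered in Step~1.

\textbf{Step 3.} As $\alpha$ increases, $w_\circ(\alpha)=X_\circ-iv_\circ$ traverses the lower half of the circle $|w-1|=\sqrt c$ from left to right. Suppose first that $X_\circ(\alpha)\le1$. Let $X'=1-\sqrt{c-v^2}\le X$, and let $\alpha'$ satisfy $w_\circ(\alpha')=X'-iv$. Then $\pi c\alpha'=T(X',v)\le T(X,v)\le\pi c\alpha$. Since $v_\circ$ increases while $X_\circ\le1$, we get $v=v_\circ(\alpha')\le v_\circ(\alpha)$.

Suppose next that $X_\circ(\alpha)>1$. If $v>v_\circ$, then $\theta\le\theta_\circ$ gives $X=v\cot\theta>X_\circ>1$. This implies $|w-1|>\sqrt c$, which is impossible. Thus $v\le v_\circ$ almost everywhere.

The increasing function $\log y(\alpha)$ has derivative $\pi c/v$ almost everywhere, and $\log u(\alpha)$ is absolutely continuous with derivative $\pi c/v_\circ$. So every increment of $\log y$ is at least the corresponding increment of $\log u$. \qed

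\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Step 1.} We bound the loss of $\Sigma_{\rm MP}$. For $x\in(0,\pi/2)$, we have $\Gamma'(x)=4\sin^2x\ge4\sin^2x\cos x$. Hence $\Gamma(x)\ge\frac43\sin^3x$, and
\[
-(x\cot x)'=\frac{\Gamma(x)}{2\sin^2x}\ge\frac23\sin x.
\]
By Proposition~\ref{prop:key}, for almost every $\alpha$,
\[
\frac{\pi c\,(Q_\circ-Q)}{\sin\theta_\circ}\le\frac{\Gamma(\theta_\circ)-\Gamma(\theta)}{\sin\theta_\circ}\le4\int_\theta^{\theta_\circ}\sin x\,dx\le6\,(\theta\cot\theta-\theta_\circ\cot\theta_\circ).
\]
Since $r_\circ\le1+\sqrt c$, Proposition~\ref{prop:loss} gives
\[
\lim_{p\to\infty}L_0(\Sigma_{\rm MP})\le\frac{3(1+\sqrt c)}{1-c}\,R_0(H)=\frac3{1-\sqrt c}\,R_0(H).
\]

\textbf{Step 2.} We show that $\Sigma^\star$ has the same limiting loss. Let $z^\star$ be as in Proposition~\ref{prop:inv}. Put $\bar z_i=1/u_i$ and $a_i=y(\alpha_i)/u(\alpha_i)$, where $\alpha_i=(i-\frac12)/p$. By Proposition~\ref{prop:order}, the $a_i$ are nondecreasing and
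\[
a_1\ge y(0+)/u_->y(0+)\ge\limsup_p\wh\lambda_1.
\]
So $\tau a_1^2\ge1$ for large $p$, and $h_i\Let u_i(1-\tau a_i^2)$ is nonincreasing in $i$. As $\bar z_i$ is also nonincreasing, the rearrangement inequality gives $\la h,z-\bar z\ra\le0$ for all $z\in Z_{\rm MP}$.

On $Z_{\rm MP}$, the Hessian of $J$ is at most $-u_1^2I$. Optimality of $z^\star$ therefore implies
\[
u_1^2\|z^\star-\bar z\|^2\le\la\nabla J(\bar z),z^\star-\bar z\ra\le\la\nabla J(\bar z)-h,z^\star-\bar z\ra.
\]
The $i$th entry of $\nabla J(\bar z)-h$ is $\tau u_i(a_i^2-\wh\lambda_i^2/u_i^2)$. Since $\tau$ stays bounded and the quantiles converge boundedly, this vector has norm $o(\sqrt p)$. Hence $\|z^\star-\bar z\|=o(\sqrt p)$. On $Z_{\rm MP}$, the partial derivatives of $L_0$ with respect to the multipliers $z_i$ are $O(1/p)$. It follows that $L_0(\Sigma^\star)-L_0(\Sigma_{\rm MP})\to0$. \qed

\end{document}
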